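\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\II}{\mathbb I}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{Strong convergence and its failure for linear systems\\ of inclusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D\'iaz Mill\'an proposed two forward-backward methods for systems of monotone inclusions in $\RR^n$. Both find separating halfspaces by an Armijo search. One projects onto their intersection, and the other visits them cyclically. We ask whether these methods converge in norm in a Hilbert space when the data are linear. They do for one inclusion, and they need not for two. More generally, for odd operators that are Lipschitz on bounded sets, the cyclic method converges in norm if all components but one satisfy a weak sector condition. On the other hand, for each method we construct two linear cocoercive equations on which it converges only weakly. In these examples the parameters are constant, the search never backtracks, and the step lengths converge. Replacing the step lengths by their limit restores norm convergence. We also give a variant, with the same search, that converges in norm for any number of such odd components.
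\end{abstract}

\section{Introduction}

Let $\HH$ be a real Hilbert space, let $\II=\{1,\dots,m\}$, and let $A_i,B_i$ be monotone operators on $\HH$. We consider the system
\begin{equation}\label{problem}
\text{find } x\in\HH \text{ such that } 0\in T_i(x):=A_i(x)+B_i(x) \text{ for all } i\in\II,
\end{equation}
and write $S_*$ for its solution set.

For $\HH=\RR^n$, D\'iaz Mill\'an \cite{DM} gave two convergent methods for \eqref{problem}, building on \cite{BD}; see also \cite{IS}. In both, one forward-backward step and an Armijo search produce a halfspace containing the zeros of $T_i$. Algorithm 1 projects onto the intersection of the $m$ halfspaces. Algorithm 2 projects onto one halfspace at a time, in periodic order. The extension to infinite dimension is left open in \cite{DM}.

Under a Lipschitz assumption weak convergence is routine. Norm convergence cannot be expected for general data. It fails for the proximal point method \cite{Guler}, for alternating projections \cite{Hundal,BT} and for the Douglas--Rachford method \cite{BuiC,BLW}. For linear data, however, these three methods converge in norm. So do cyclic projections onto subspaces \cite{Halperin}, the proximal point method for odd operators \cite{BL}, and the iterates of any odd, nonexpansive, asymptotically regular map \cite{BBR}. The linear counterexamples known to us, due to Kopeck\'a, M\"uller and Paszkiewicz \cite{KM,KP}, use at least three subspaces and a specially chosen aperiodic order.

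The methods of \cite{DM} fall between these results. Their order is fixed, but their step lengths depend on the current point, so the iteration is nonlinear even on a linear problem. This suggests the following question.
\begin{quote}
\emph{Do Algorithms 1 and 2 converge in norm when all the operators are bounded and linear?}
\end{quote}
For each algorithm, the answer is yes for all systems with $m$ components if and only if $m=1$. We prove three results. In the first and the third, the $A_i,B_i$ are Lipschitz on bounded sets and the $T_i$ need only be odd.

First, Algorithm 2 converges in norm if all the $T_i$, with at most one exception, are \emph{tame} (Theorem~\ref{thm:cyclic}). Tame operators include gradients of even convex functions, sectorial linear operators, and linear operators with closed range. For $m=1$ the two algorithms coincide and no condition remains.

Second, one exception is the most that can be allowed. For each algorithm there are two linear cocoercive equations, with only the solution $0$, on which the iterates keep almost all of their norm forever (Theorem~\ref{thm:counter}). The failure is caused by a small drift in the ratio of the two step lengths, which the algorithm produces by itself.

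Third, giving all components a common step length restores norm convergence for every $m$, without tameness (Theorem~\ref{thm:common}).

The positive results adapt the inner product argument for odd maps of \cite{BBR,BL}. What we add is to measure time by the steps of the exceptional component and to absorb the other components and the search errors. The counterexamples follow \cite{Hundal,KM,KP} in carrying a vector along an orthonormal sequence by quarter turns. One cancellation in them is modelled on the dark states of quantum control \cite{VRSB}.

Section~\ref{sec:prelim} contains the preliminaries and a criterion for norm convergence. Section~\ref{sec:alg} states the algorithms. The positive results are proved in Section~\ref{sec:conv}, and the counterexamples are built in Section~\ref{sec:counter}. We end with some conclusions.

\section{Preliminaries}\label{sec:prelim}

We write $P_X$ for the projection onto a closed convex set $X$ and $\rightharpoonup$ for weak convergence. An operator $T$, possibly set-valued, is \emph{odd} if $T(-x)=-T(x)$. A linear operator $T$ is \emph{cocoercive} if $\|Tx\|^2\le C\la Tx,x\ra$ for some $C$ and all $x$. We begin with some standard facts.

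\begin{proposition}\label{prop:facts}
\begin{enumerate}
\item Let $S\ne\emptyset$. If $(\|x^k-x\|)_{k\in\NN}$ is nonincreasing for each $x\in S$, and every weak sequential cluster point of $(x^k)$ lies in $S$, then $(x^k)$ converges weakly to a point of $S$.
\item Let $T:\HH\to\HH$ be monotone and continuous. For $\beta>0$ the resolvent $(I+\beta T)^{-1}$ is everywhere defined and nonexpansive. If $x^k\rightharpoonup x$ and $T(x^k)\to0$, then $T(x)=0$.
\item If $T$ is bounded, linear and monotone, then $\ker T=\ker T^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Chapters 5, 20 and 23 of \cite{BC}.
\end{proof}

Let $T$ be odd and monotone, $u\in T(x)$ and $v\in T(y)$. Comparing $(x,u)$ with $\pm(y,v)$ gives
\begin{equation}\label{odd}
|\la u,y\ra+\la v,x\ra|\le\la u,x\ra+\la v,y\ra .
\end{equation}
In particular $\la u,x\ra\ge0$. The next condition bounds each term on the left separately.

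\begin{definition}
An odd monotone operator $T$ is \emph{tame} if there is $C$ such that
\[
|\la u,y\ra|\le C\big(\la u,x\ra+\la v,y\ra+\|u\|^2+\|v\|^2\big)
\qquad\text{whenever } u\in T(x),\ v\in T(y).
\]
\end{definition}

\begin{lemma}\label{lem:tame}
The following operators are tame:
\begin{enumerate}
\item the gradient of an even, convex, differentiable function $f:\HH\to\RR$;
\item a linear monotone $T$ that is sectorial, that is, $|\la Tx,y\ra|^2\le C\la Tx,x\ra\la Ty,y\ra$;
\item a bounded linear monotone $T$ with closed range.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Assume $f(0)=0$, so that $f\ge0$. With $u=\nabla f(x)$ and $v=\nabla f(y)$,
\[
\pm\la u,y\ra\le\la u,x\ra+f(\pm y)-f(x)\le\la u,x\ra+f(y)\le\la u,x\ra+\la v,y\ra .
\]
(ii) is immediate. (iii) By Proposition~\ref{prop:facts}(iii) and the closedness of the range,
$|\la Tx,y\ra|=|\la Tx,y-P_{\ker T}y\ra|\le C\|Tx\|\,\|Ty\|$.
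\end{proof}

Both positive theorems follow from the next criterion.

\begin{lemma}\label{lem:cauchy}
Let $T_1,\dots,T_m$ be odd and monotone, possibly set-valued. Let $I_0,I_1,\dots$ be disjoint index sets of bounded cardinality. Give each index $k$ a label $i(k)\in\II$, so that every label occurs in every $I_n$. Suppose that
\[
z^{n+1}=z^n-\sum_{k\in I_n}\lambda_kg^k,\qquad g^k\in T_{i(k)}(\bar x^k),
\]
where the $\lambda_k$ lie in a compact subset of $(0,\infty)$. Assume that
\begin{enumerate}
\item the numbers $Q_n:=\sum_{k\in I_n}\big(\la g^k,\bar x^k\ra+\|g^k\|^2+\|z^n-\bar x^k\|^2\big)$ are summable;
\item for each $n$, the sum of the $\lambda_k$ over the indices $k\in I_n$ with label $i$ has the same value $\tau_n$ for all $i$ such that $T_i$ is not tame.
\end{enumerate}
Then $(z^n)$ converges in norm.
\end{lemma}

\begin{proof}
If every $T_i$ is tame, put $\tau_n=1$. In either case $\tau_n$ is bounded above and away from zero. Let $t_n=\tau_0+\dots+\tau_{n-1}$, and let $z(\cdot)$ be the piecewise affine curve with $z(t_n)=z^n$. Below, $C$ denotes constants that do not depend on the indices or on time. For $t\in(t_n,t_{n+1})$ and $k\in I_n$,
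\begin{equation}\label{smallQ}
\|g^k\|+\|\dot z(t)\|+\|z(t)-\bar x^k\|\le C\sqrt{Q_n}.
\end{equation}
Take also $t'\in(t_{n'},t_{n'+1})$, and put $\Phi(t,t')=\la\dot z(t),z(t')\ra+\la\dot z(t'),z(t)\ra$. Then $-\Phi=\sum_i\Phi_i$, where
\[
\Phi_i=\sum_{k\in I_n,\ i(k)=i}\frac{\lambda_k}{\tau_n}\la g^k,z(t')\ra
+\sum_{l\in I_{n'},\ i(l)=i}\frac{\lambda_l}{\tau_{n'}}\la g^l,z(t)\ra .
\]
Let $k\in I_n$ and $l\in I_{n'}$ have label $i$. By \eqref{smallQ}, we may replace $\la g^k,z(t')\ra$ by $\la g^k,\bar x^l\ra$, and $\la g^l,z(t)\ra$ by $\la g^l,\bar x^k\ra$, at a cost of $C(Q_n+Q_{n'})$.

If $T_i$ is tame, each term of $\Phi_i$ is therefore at most $C(Q_n+Q_{n'})$ in absolute value. If it is not, then by (ii) $\Phi_i$ is a convex combination, with weights $\lambda_k\lambda_l/(\tau_n\tau_{n'})$, of the numbers $\la g^k,z(t')\ra+\la g^l,z(t)\ra$. Now \eqref{odd} gives the same bound. Hence
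\[
|\Phi(t,t')|\le\psi(t)+\psi(t'),
\]
where $\psi=CQ_n$ on $(t_n,t_{n+1})$. By (i), $\psi$ is integrable.

Fix $h>0$ and let $F(t)=\|z(t+h)-z(t)\|^2$. Almost everywhere,
\[
|F'(t)|=|\Phi(t,t)+\Phi(t+h,t+h)-2\Phi(t,t+h)|\le4\psi(t)+4\psi(t+h).
\]
By \eqref{smallQ}, $F(t)\to0$ as $t\to\infty$. Thus $F(t)\le8\int_t^\infty\psi$. This bound does not depend on $h$, so $(z^n)$ is a Cauchy sequence.
\end{proof}

\section{The Algorithms}\label{sec:alg}

We assume that, for every $i\in\II$:
\begin{itemize}
\item[\bf(H1)] $A_i,B_i:\HH\to\HH$ are monotone and Lipschitz on bounded sets;
\item[\bf(H2)] $T_i=A_i+B_i$ is odd.
\end{itemize}
Then $0\in S_*$. After a translation, these assumptions cover every solvable system with continuous affine monotone data. They also hold for the operators $M_ix$ and $M_ix+(x_1^3,\dots,x_n^3)$ used in the experiments of \cite{DM}, without the constraint set.

Fix $\theta,\delta\in(0,1)$, a sequence $(\beta_k)\subset[\check\beta,\hat\beta]\subset(0,\infty)$, and a surjective map $\rho:\NN\to\II$ with period $M$.

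\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
{\bf Search$(i,x,\beta)$.} Compute $J=(I+\beta B_i)^{-1}(x-\beta A_i(x))$. Take the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ such that $\bar x=x-\alpha(x-J)$ and $g=T_i(\bar x)$ satisfy
\begin{equation}\label{armijo}
\la g,x-J\ra\ge\frac\delta\beta\|x-J\|^2 .
\end{equation}
Return $\bar x$, $g$ and $H=\{y:\la g,y-\bar x\ra\le0\}$.

\medskip
{\bf Algorithm 1.} For each $i$, obtain $\bar x_i^k,g_i^k,H_i^k$ from Search$(i,x^k,\beta_k)$. Set
\[
x^{k+1}=P_{\bigcap_iH_i^k}(x^k).
\]
{\bf Algorithm 2.} Obtain $\bar x^k,g^k,H^k$ from Search$(\rho(k),x^k,\beta_k)$. Set
\[
x^{k+1}=P_{H^k}(x^k)=x^k-\lambda_kg^k,\qquad
\lambda_k=\frac{\la g^k,x^k-\bar x^k\ra}{\|g^k\|^2}.
\]
{\bf Algorithm 3.} Obtain $\bar x_i^k,g_i^k$ as in Algorithm 1. Set
\[
x^{k+1}=x^k-\lambda_k\sum_ig_i^k,\qquad
\lambda_k=\frac{\sum_i\la g_i^k,x^k-\bar x_i^k\ra}{m\sum_i\|g_i^k\|^2}.
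\]
\end{minipage}}
\end{center}

If $J=x$, then $g=0$ and $H=\HH$. We put $\lambda_k=1$ when a denominator vanishes, and we let the sequence stay constant once it reaches $S_*$. By monotonicity, every halfspace $H$ contains $S_*$.

Algorithms 1 and 2 are those of \cite{DM}. There, each step ends with a projection onto a closed convex set $X$ that meets $S_*$, and the values of $B_i$ are taken in a large ball. We take for $X$ a ball centred at $0$ and containing $x^0$. Since $\|x^k\|$ will be nonincreasing, neither device has any effect. Algorithm 3 is our variant. For $m=1$ the three algorithms coincide.

\section{Convergence Analysis}\label{sec:conv}

We first record two properties shared by the three algorithms.

\begin{proposition}\label{prop:search}
For every $r>0$ there is $c\in(0,1)$ such that, for $\|x\|\le r$ and $\beta\in[\check\beta,\hat\beta]$, the search terminates and
\begin{equation}\label{angle}
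\la g,x-\bar x\ra\ge c\big(\|g\|^2+\|x-\bar x\|^2\big).
\end{equation}
\end{proposition}

\begin{proof}
Put $p=x-J$. The resolvent is nonexpansive, so $\|p\|\le\hat\beta\|T_i(x)\|$. Thus all trial points lie in a fixed ball, on which the $A_i,B_i$ have a common Lipschitz constant $L>0$. We have $B_i(J)=p/\beta-A_i(x)$, and monotonicity gives $\la B_i(x-\alpha p),p\ra\ge\la B_i(J),p\ra$ for $\alpha\in[0,1]$. Hence
\[
\la T_i(x-\alpha p),p\ra\ge(1/\beta-L\alpha)\|p\|^2 .
\]
So the search stops with $\alpha\ge\alpha_0:=\min\{1,\theta(1-\delta)/(L\hat\beta)\}$. Then $\la g,x-\bar x\ra\ge\alpha_0\delta\|p\|^2/\hat\beta$, while $\|x-\bar x\|\le\|p\|$ and
\[
\|g\|=\|p/\beta+A_i(\bar x)-A_i(x)+B_i(\bar x)-B_i(J)\|\le(1/\check\beta+L)\|p\|. \qedhere
\]
\end{proof}

By \eqref{angle}, $\|x-\bar x\|\le\|g\|/c$. Therefore $\lambda_k\in[c/m,1/c]$ in Algorithms 2 and 3, as long as $\|x^k\|\le r$.

\begin{proposition}\label{prop:weak}
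For each algorithm, $(\|x^k\|)$ is nonincreasing and $(x^k)$ converges weakly to a point of $S_*$. If the $T_i$ are linear, this point is $P_{S_*}(x^0)$.
\end{proposition}

\begin{proof}
Let $x^*\in S_*$ and $\Delta_k=\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2$. For Algorithms 1, 2 and 3, respectively,
\begin{align}
\Delta_k&\ge\|x^{k+1}-x^k\|^2\ge\max_i\operatorname{dist}(x^k,H_i^k)^2,\notag\\
\Delta_k&=\lambda_k^2\|g^k\|^2+2\lambda_k\la g^k,\bar x^k-x^*\ra,\label{fejer2}\\
\Delta_k&\ge m\lambda_k^2\sum_i\|g_i^k\|^2+2\lambda_k\sum_i\la g_i^k,\bar x_i^k-x^*\ra.\label{fejer3}
\end{align}
All terms on the right are nonnegative. Taking $x^*=0$, we may use Proposition~\ref{prop:search} with $r\ge\|x^0\|$ at every step. In particular $\operatorname{dist}(x^k,H_i^k)\ge c\|g_i^k\|$.

Since $\sum\Delta_k<\infty$, the vectors $g$, $x^k-\bar x$ and $x^{k+1}-x^k$ tend to zero. Each component is used in any $M$ consecutive iterations, so Proposition~\ref{prop:facts}(ii) places every weak cluster point in $S_*$. Now apply Proposition~\ref{prop:facts}(i). In the linear case each step is a linear combination of vectors $g$, and these are orthogonal to $S_*$ by Proposition~\ref{prop:facts}(iii). So $P_{S_*}(x^k)$ is constant.
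\end{proof}

\subsection{Norm convergence of Algorithm 2}

\begin{theorem}\label{thm:cyclic}
Assume {\rm(H1)} and {\rm(H2)}, and suppose that at most one of $T_1,\dots,T_m$ is not tame. Then the sequence generated by Algorithm 2 converges in norm to a point of $S_*$. In particular, for $m=1$, Algorithms 1 and 2 converge in norm under {\rm(H1)} and {\rm(H2)} alone.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cauchy} with $z^n=x^{nM}$, $I_n=\{nM,\dots,nM+M-1\}$ and $i(k)=\rho(k)$. By \eqref{fejer2} with $x^*=0$, both $\la g^k,\bar x^k\ra$ and $\|g^k\|^2$ are summable. For $k\in I_n$ we have $\|z^n-\bar x^k\|\le c^{-1}\sum_{l\in I_n}\|g^l\|$. This gives condition (i), and condition (ii) holds trivially. So $(x^{nM})$ converges in norm. Since $x^{k+1}-x^k\to0$, so does $(x^k)$. Proposition~\ref{prop:weak} places the limit in $S_*$.
\end{proof}

\begin{remark}
The argument for norm convergence uses only oddness, tameness and \eqref{angle}. It therefore applies to the hybrid projection-proximal method of Solodov and Svaiter \cite{SS}, for any odd, set-valued, maximal monotone $T$. That method projects onto the halfspace defined by a pair $g\in T(\bar x)$ with
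$\|g-\mu(x-\bar x)\|\le\sigma\max\{\|g\|,\mu\|x-\bar x\|\}$, where $\sigma<1$ is fixed. Squaring gives \eqref{angle} whenever the parameters $\mu$ stay in a compact subset of $(0,\infty)$.
\end{remark}

\subsection{Norm convergence of Algorithm 3}

\begin{theorem}\label{thm:common}
Under {\rm(H1)} and {\rm(H2)}, the sequence generated by Algorithm 3 converges in norm to a point of $S_*$, for every $m$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cauchy} with $z^n=x^n$ and $I_n=\{n\}\times\II$. Condition (i) follows from \eqref{fejer3} with $x^*=0$ and from $\|x^n-\bar x_i^n\|\le\|g_i^n\|/c$. Condition (ii) holds with $\tau_n=\lambda_n$. Proposition~\ref{prop:weak} places the limit in $S_*$.
\end{proof}

\section{Counterexamples}\label{sec:counter}

In this section $m=2$, $B_1=B_2=0$, $\beta_k=1$, and $\rho$ takes the values $1,2,1,2,\dots$. The operators $A_i$ will be linear and monotone, with $\|A_i\|\le1-\delta$. Then \eqref{armijo} holds for $\alpha=1$, and the search returns $\bar x=x-A_ix$ and $g=G_ix$, where
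\[
G_i:=A_i-A_i^2 .
\]
A \emph{round} is one iteration of Algorithm 1, or two iterations of Algorithm 2. Round $n$ of Algorithm 1 applies $I-\lambda_{n,1}G_1-\lambda_{n,2}G_2$ to the current point $x$, provided that the $\lambda_{n,i}$ are nonnegative and solve
\begin{equation}\label{kkt}
\lambda_{n,1}\la G_ix,G_1x\ra+\lambda_{n,2}\la G_ix,G_2x\ra=\la G_ix,A_ix\ra,\qquad i=1,2 .
\end{equation}
Indeed, these are the optimality conditions for the projection with both constraints active. Round $n$ of Algorithm 2 applies $(I-\lambda_{n,2}G_2)(I-\lambda_{n,1}G_1)$, where
\begin{equation}\label{quot}
\lambda_{n,i}=\la G_ix,A_ix\ra/\|G_ix\|^2
\end{equation}
and $x$ is the point at which step $i$ of the round starts.

The space will be an orthogonal sum $Y\oplus Z$ of subspaces invariant under both operators. The component in $Z$ has small norm, but it dominates \eqref{kkt} and \eqref{quot}. It makes $\lambda_{n,2}-\lambda_{n,1}$ follow a prescribed profile $\sigma(n)$. This profile carries the component in $Y$ along an orthonormal sequence.

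For $j\ge1$ put
\[
s_j=(j!)^{-10},\quad \gamma_j=(j!)^{-50},\quad w_j=(j!)^{-51},\quad
\nu_j=\frac{\gamma_j}{j^4},\quad
\eps_j=\frac{\pi\,(j!)^{-40}}{102\log(j+1)} .
\]
Note that $s_j\eps_j\le\gamma_j$. Fix a large integer $j_0$, and let $N_{j_0}=0$ and $N_{j+1}=N_j+j^2/\gamma_j$. Then $N_{j+1}\le2j^2/\gamma_j$. \emph{Stage $j$} consists of the rounds $N_j\le n<N_{j+1}$. Sums over $l$ run over $l\ge j_0$.

All constants $C$, including those implicit in $O(\cdot)$, depend at most on $\delta$, and never on $j_0$. In stage $j$, the symbol $\tO(b)$ denotes a quantity bounded in absolute value by $j^Cb$. Every statement is made for $j_0$ sufficiently large. We often use that $j!$ outgrows every power of $j$, and that $e^{(j-1)^2/2}$ outgrows every power of $j!$.

\subsection{The profile of the step lengths}

For real $t\ge0$ define
\[
w_l(t)=w_le^{-\gamma_lt},\qquad W(t)=\sum_lw_l(t),\qquad
\sigma(t)=\frac{\sum_ls_lw_l(t)}{W(t)} .
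\]

\begin{lemma}\label{lem:profile}
The function $\sigma$ is positive and nonincreasing. For $N_j\le t\le N_{j+1}$,
\begin{equation}\label{old}
\sum_{l<j}w_le^{-\gamma_lt/2}\le\gamma_j^2W(t),\qquad
\sigma(t)\le2s_j,\qquad \eps_j^2\le s_j^2W(t).
\end{equation}
Moreover,
\begin{equation}\label{area}
\eps_j\sum_{N_j\le n<N_{j+1}}\sigma(n)=\frac\pi2+O(j^{-2}).
\end{equation}
\end{lemma}

\begin{proof}
We have $\sigma'(t)=-W(t)^{-2}\sum_{l<h}(s_l-s_h)(\gamma_l-\gamma_h)w_l(t)w_h(t)\le0$.

Let $N_j\le t\le N_{j+1}$. Since $\gamma_{j+1}t\le2j^{-48}$, we have $W(t)\ge w_{j+1}/2$. This gives the third bound in \eqref{old}. For $j_0\le l<j$ we have $\gamma_lt\ge(j-1)^2$, so the sum in the first bound is at most $e^{-(j-1)^2/2}$. This gives the first bound, and the second follows from it.

By the first bound, both $\sigma(t)/s_j$ and $-W'(t)/(\gamma_jW(t))$ equal $w_j(t)/W(t)+O(j^{-10})$. Integration over the stage yields
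\[
\int_{N_j}^{N_{j+1}}\sigma(t)\,dt
=\frac{s_j}{\gamma_j}\Big(\log\frac{W(N_j)}{W(N_{j+1})}+O(j^{-8})\Big).
\]
Since $\gamma_jN_j\le2j^{-48}$, the first bound also gives $W(N_j)=w_j(1+O(j^{-8}))$. So the logarithm is $51\log(j+1)+O(j^{-8})$. By monotonicity, the sum in \eqref{area} differs from the integral by at most $2s_j$. The definition of $\eps_j$ now gives \eqref{area}.
\end{proof}

The profile is stable under small changes in the decay rates.

\begin{lemma}\label{lem:stable}
Let $n$ belong to stage $j$. Suppose that $v_l(0)=w_l$ and that, for every round $n'<n$, with $j'$ denoting its stage,
\begin{equation}\label{decay}
\log\frac{v_l(n')}{v_l(n'+1)}=\gamma_l\big(1+O(s_l+s_{j'-1})\big).
\end{equation}
If $\hat v_l=v_l(n)(1+O(s_l+s_{j-1}))$, then
\[
\sum_l\hat v_l=W(n)\big(1+\tO(s_j)\big),\quad
\sum_ls_l\hat v_l=W(n)\big(\sigma(n)+\tO(s_j^2)\big),\quad
\sum_ls_l^2\hat v_l=O\big(s_j^2W(n)\big).
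\]
\end{lemma}

\begin{proof}
For $l\ge j$, the accumulated error in \eqref{decay} is at most
$C\gamma_j\sum_{h=j_0}^js_{h-1}h^2/\gamma_h$. The terms of this sum increase with $h$, so the error is $\tO(s_j)$. Hence $\hat v_l=w_l(n)(1+\tO(s_j))$, uniformly in $l\ge j$. For $l<j$ we have $0<\hat v_l\le2w_le^{-\gamma_ln/2}$. By \eqref{old}, these indices contribute at most $2\gamma_j^2W(n)$ to each sum, and at most $\gamma_j^2W(n)$ to $W(n)$ and to $\sigma(n)W(n)$.
\end{proof}

A constant $\mu\in[1,2]$ will be chosen for each algorithm. We call a round $n$ of stage $j$ \emph{regular} if
\begin{equation}\label{regular}
|\lambda_{n,2}-\mu|\le3s_j
\qquad\text{and}\qquad
|\lambda_{n,2}-\lambda_{n,1}-\sigma(n)|\le s_j/j! .
\end{equation}
In a regular round, $|\lambda_{n,2}-\lambda_{n,1}|\le3s_j$ and $|\lambda_{n,i}-\mu|\le6s_j$.

\subsection{The operators on $Y$}

Let $Y$ have the orthonormal basis $\{e_l,f_l:l\ge j_0\}$, and put $e_{j_0-1}=f_{j_0-1}=0$. Let $Y_l=\operatorname{span}\{e_l,f_l\}$, and write $y_l$ for the component of $y$ in $Y_l$. Define
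\[
Se_l=\eps_le_{l+1}-\eps_{l-1}e_{l-1},\quad Sf_l=0,\qquad
Ke_l=\nu_lf_l,\quad Kf_l=-\nu_le_l,\qquad
D|_{Y_l}=\gamma_{l+2}I .
\]
The operators $S$ and $K$ are skew-adjoint. On $Y$ we set
\[
A_1=S+D,\qquad A_2=-S+K+D .
\]
Let $y^n$ be the component in $Y$ at the start of round $n$, and take $y^0=e_{j_0}$.

We also need the weight $E$ given by $E|_{Y_l}=\eps_{l-1}I$. It commutes with $K$ and $D$, and $\|A_iy\|\le4\|Ey\|$. Furthermore $ES=\tilde SE$, where
\[
\tilde Se_l=(\eps_l^2/\eps_{l-1})e_{l+1}-\eps_{l-2}e_{l-1},\qquad \tilde Sf_l=0 .
\]
Let $F$ be a product of $r\le8$ factors taken from $S,\tilde S,\tilde S^*,K,D$. It maps $Y_l$ into the sum of the $Y_h$ with $|h-l|\le r$. Since $\eps_{l-1}/\eps_l\le l^C$ and $\nu_l,\gamma_{l+2}\le\eps_l$,
\begin{equation}\label{band}
\|F|_{Y_l}\|\le l^C\eps_l^r,\qquad
|\la Fy,y\ra|\le\sum_ll^C\eps_l^r\|y_l\|^2 .
\end{equation}
A \emph{remainder} is a linear combination of such products, with $r\ge2$ and coefficients $O(1)$. Since $l^C\eps_l^2/\gamma_{l+2}\to0$, every remainder $R$ satisfies
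\begin{equation}\label{rem}
|\la Ry,y\ra|\le\la Dy,y\ra .
\end{equation}
For example, $\|A_iy\|^2\le\la Dy,y\ra=\la A_iy,y\ra$. Thus both operators are cocoercive and injective on $Y$, and their norms tend to $0$ as $j_0\to\infty$.

For either algorithm, a regular round acts by $y^{n+1}=U_ny^n$, where
\begin{equation}\label{Un}
U_n=I+(\lambda_{n,2}-\lambda_{n,1})S-\lambda_{n,2}K-(\lambda_{n,1}+\lambda_{n,2})D+R_n .
\end{equation}
Here $R_n$ is a remainder whose products have at most four factors, all among $S,K,D$. Then $U_n^*U_n$ equals $I-2(\lambda_{n,1}+\lambda_{n,2})D$ plus a remainder, so \eqref{rem} gives
\begin{equation}\label{contr}
\|U_ny\|^2\le\|y\|^2-\la Dy,y\ra .
\end{equation}

The first proposition shows that the residual in $Y$ stays very small.

\begin{proposition}\label{prop:residual}
Let $n$ belong to stage $j$, and suppose that all earlier rounds are regular. Then $\|A_iy^n\|=\tO(\eps_j)$ for $i=1,2$.
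\end{proposition}

\begin{proof}
By \eqref{contr}, $\|y^k\|\le1$ for $k\le n$. Put $V_k=\|Ey^k\|^2\le1$, and consider a round $k<n$ in stage $h$. We have $EU_k=\tilde U_kE$, where $\tilde U_k$ is \eqref{Un} with $S$ replaced by $\tilde S$ throughout. Compared with $U_k^*U_k$, the expansion of $\tilde U_k^*\tilde U_k$ has one more first-order term, $(\lambda_{k,2}-\lambda_{k,1})(\tilde S+\tilde S^*)$. By \eqref{band} and \eqref{rem},
\[
V_{k+1}\le\sum_l\big(1-\gamma_{l+2}+l^Cs_h\eps_l\big)\,\eps_{l-1}^2\|y_l^k\|^2 .
\]
Fix an integer $d\ge3$ with $10d\ge C+101$. For $l\le h-d$,
\[
l^Cs_h\eps_l\le l^{C-10d}s_l\eps_l\le l^{-101}\gamma_l\le\gamma_{l+2}/2 .
\]
So the factor in parentheses is at most $1-\gamma_{l+2}/2\le1-\gamma_h$. For $l>h-d$, both $l^C\eps_l$ and $\eps_{l-1}$ are at most $h^{C'}\eps_h$. Using $s_h\eps_h\le\gamma_h$ and $\|y^k\|\le1$, we obtain
\[
V_{k+1}\le(1-\gamma_h)V_k+\gamma_hh^{C''}\eps_h^2 .
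\]
If $j>j_0$, iterating this through stage $j-1$ gives
\[
V_{N_j}\le e^{-(j-1)^2}+j^{C''}\eps_{j-1}^2=\tO(\eps_j^2).
\]
If $j=j_0$, the same bound holds because $V_0=\eps_{j_0-1}^2$. Iterating within stage $j$ gives $V_n\le V_{N_j}+j^{C''}\eps_j^2$. Finally, $\|A_iy^n\|\le4\sqrt{V_n}$.
\end{proof}

The second shows that each stage performs a quarter turn.

\begin{proposition}\label{prop:transport}
If all rounds are regular, then $\|y^{N_j}-e_j\|=O(1/j_0)$ for all $j\ge j_0$.
\end{proposition}

\begin{proof}
Fix $j$. For $N_j\le n\le N_{j+1}$ define
\[
\phi_n=\eps_j\sum_{N_j\le k<n}\sigma(k),\qquad
b_n=\frac{\sigma(n)\eps_{j-1}}{\mu\nu_{j-1}},\qquad
u^n=\cos\phi_n\,(e_j+b_nf_{j-1})+\sin\phi_n\,e_{j+1}.
\]
By Lemma~\ref{lem:profile}, $b_n$ is nonincreasing and $0<b_n\le2j^4s_j/s_{j-1}=2j^{-6}$.

Let $n$ belong to stage $j$. By \eqref{regular}, \eqref{band} and \eqref{Un},
\[
\big\|U_nu^n-(I+\sigma(n)S-\mu K)u^n\big\|
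\le\tO\Big(\frac{s_j\eps_j}{j!}+s_j\gamma_j+\eps_j^2\Big)+O(\gamma_{j+1})=O(\nu_j).
\]
In $(\sigma(n)S-\mu K)u^n$ the coefficient of $e_{j-1}$ is $\cos\phi_n\,(\mu b_n\nu_{j-1}-\sigma(n)\eps_{j-1})$, which vanishes by the choice of $b_n$. What remains is
\[
\sigma(n)\eps_j\big(\cos\phi_n\,e_{j+1}-\sin\phi_n\,e_j\big)
-\mu\nu_j\cos\phi_n\,f_j
+\sin\phi_n\big(\sigma(n)\eps_{j+1}e_{j+2}-\mu\nu_{j+1}f_{j+1}\big).
\]
The last two terms have norm $O(\nu_j)$. The first is the increment of $\cos\phi_n\,e_j+\sin\phi_n\,e_{j+1}$ from $n$ to $n+1$, up to an error $O(\gamma_j^2)$. Therefore
\[
\|U_nu^n-u^{n+1}\|\le O(\nu_j)+|b_n\cos\phi_n-b_{n+1}\cos\phi_{n+1}| .
\]
Sum over the $j^2/\gamma_j$ rounds of the stage. The first term contributes $O(j^{-2})$. Since $b_n$ and $\phi_n$ are monotone, the second contributes at most $2j^{-6}(1+\phi_{N_{j+1}})$, which is $O(j^{-6})$ by \eqref{area}. Also $\|u^{N_j}-e_j\|=O(j^{-6})$ and, by \eqref{area}, $\|u^{N_{j+1}}-e_{j+1}\|=O(j^{-2})$. As $\|U_n\|\le1$, we get
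\[
\|y^{N_{j+1}}-e_{j+1}\|\le\|y^{N_j}-e_j\|+O(j^{-2}).
\]
The result follows by summing over $j$, because $y^0=e_{j_0}$.
\end{proof}

It remains to build $Z=\bigoplus_lZ_l$ so that every round is regular.

\subsection{The operators on $Z$ for Algorithm 1}

Take $\mu=1$ and $Z_l=\mathbb C^2$, regarded as a real Hilbert space. Put $\omega_l=\sqrt{\gamma_l/3}$, so that $\omega_l\le s_l^2$, and let $\zeta(\omega)=\mathrm i\omega+\omega^2$. On $Z_l$ define
\[
A_1(p,q)=\big(\zeta(\omega_l)p,\ \zeta(s_l\omega_l)q\big),\qquad
A_2(p,q)=\big(0,\ \zeta(\omega_l)q\big).
\]
For $0\le\omega\le1$ we have $|\zeta(\omega)|^2\le2\operatorname{Re}\zeta(\omega)$, so $\|A_iz\|^2\le2\la A_iz,z\ra$ on $Z$. The norms are at most $1-\delta$, and $A_1$ is injective. Start from $(p_l,q_l)=(\sqrt{w_l},\sqrt{2w_l})/\omega_l$. This vector has squared norm $9/l!$.

\begin{proposition}\label{prop:reg1}
With these data, every round of Algorithm 1 is regular.
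\end{proposition}

\begin{proof}
Let $n$ belong to stage $j$, and assume that all earlier rounds are regular. Let $v_l(k)$ and $v_l'(k)$ be the values of $\omega_l^2|p_l|^2$ and $\omega_l^2|q_l|^2/2$ at the start of round $k$. Put
\[
\chi(\omega)=\zeta(\omega)-\zeta(\omega)^2=\mathrm i\omega+2\omega^2+O(\omega^3).
\]
An earlier round $k$, in stage $j'$, multiplies $p_l$ by $1-\lambda_{k,1}\chi(\omega_l)$ and $q_l$ by $1-\lambda_{k,1}\chi(s_l\omega_l)-\lambda_{k,2}\chi(\omega_l)$. Each factor has the form
$1-\mathrm i\omega_l(1+\eta_1)-2\omega_l^2(1+\eta_2)$, with real $\eta_1,\eta_2=O(s_l+s_{j'})$. Its squared modulus is thus $1-\gamma_l(1+O(s_l+s_{j'}))$. Hence Lemma~\ref{lem:stable} applies to both $v_l$ and $v_l'$.

We now evaluate \eqref{kkt} in round $n$, omitting the argument $n$. Both $\zeta(\omega)$ and $\chi(\omega)$ equal $\mathrm i\omega(1+O(\omega))$. So, up to errors $O(s_l^2(v_l+v_l'))$, the block $Z_l$ contributes
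\begin{itemize}
\item $v_l$ to each of $\|G_1x\|^2$ and $\la G_1x,A_1x\ra$;
\item $2v_l'$ to each of $\|G_2x\|^2$ and $\la G_2x,A_2x\ra$;
\item $2s_lv_l'$ to $\la G_1x,G_2x\ra$.
\end{itemize}
By Lemma~\ref{lem:stable} these errors add up to $O(s_j^2W)$. By Proposition~\ref{prop:residual} and \eqref{old}, the contribution of $Y$ to each quantity is $\tO(s_j^2W)$. Divide equation $i$ of \eqref{kkt} by $\|G_ix\|^2$ and use Lemma~\ref{lem:stable} again:
\[
\lambda_{n,1}+\big(2\sigma+\tO(s_j^2)\big)\lambda_{n,2}=1+\tO(s_j^2),\qquad
\big(\sigma+\tO(s_j^2)\big)\lambda_{n,1}+\lambda_{n,2}=1+\tO(s_j^2).
\]
Since $\sigma\le2s_j$, the solution is
\[
\lambda_{n,1}=1-2\sigma+\tO(s_j^2),\qquad \lambda_{n,2}=1-\sigma+\tO(s_j^2).
\]
It is positive, so it gives the projection, and it satisfies \eqref{regular}.
\end{proof}

\subsection{The operators on $Z$ for Algorithm 2}

Take $a=(1-\delta)/2$, $\mu=1/(1-a)$ and $Z_l=\RR^2$. Put
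\[
\mu_{l,1}=\mu-s_l,\qquad \mu_{l,2}=\mu,\qquad a_{l,i}=1-\frac1{\mu_{l,i}},\qquad
r_l=\sqrt{\frac{(2-a)\gamma_l}{8a}},\qquad \xi_*=\frac a{2-a}.
\]
Then $a_{l,i}\in(0,a]$ and $a_{l,i}=a+O(s_l)$. On $Z_l$ let $A_i=a_{l,i}\Pi_{l,i}$, where $\Pi_{l,1}$ and $\Pi_{l,2}$ are the orthogonal projections onto the lines spanned by $(1,r_l)$ and $(-1,r_l)$. On $Z$ these operators have norm at most $a$, satisfy $\|A_iz\|^2\le\la A_iz,z\ra$, and have no common zero other than $0$. On $Z_l$ we have $A_i=\mu_{l,i}G_i$. Start from $(p_l,q_l)=\sqrt{w_l}\,(\xi_*,1/r_l)$. This vector has squared norm $O(1/l!)$.

\begin{proposition}\label{prop:reg2}
With these data, every round of Algorithm 2 is regular.
\end{proposition}

\begin{proof}
Consider the component $z_l=(p,q)$ in $Z_l$. Put $\xi=p/(r_lq)$ before a step with index $1$, and $\xi=-p/(r_lq)$ before a step with index $2$. Initially $\xi=\xi_*\in(0,1/3)$. For a step with index $i$ and length $\lambda$, let $t=\lambda a_{l,i}(1-a_{l,i})/(1+r_l^2)$. Direct computation gives
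\begin{equation}\label{block}
\begin{gathered}
q^+=q\big(1-tr_l^2(1+\xi)\big),\qquad
\xi^+=\frac{t-(1-t)\xi}{1-tr_l^2(1+\xi)},\\
\|G_iz_l\|^2=\frac{a_{l,i}^2(1-a_{l,i})^2}{1+r_l^2}\,(1+\xi)^2r_l^2q^2 .
\end{gathered}
\end{equation}
If the step lies in stage $j'$ and $|\lambda-\mu|\le6s_{j'}$, then $t=a+O(s_l+s_{j'})$. Since $\xi_*=a-(1-a)\xi_*$, it follows for $|\xi|\le1$ that
\[
|\xi^+-\xi_*|\le(1-a)|\xi-\xi_*|+O(s_l+s_{j'}).
\]
So, as long as all previous steps obey this bound on $\lambda$, we have $q>0$, $|\xi|\le1$, and
\begin{equation}\label{xi}
\xi=\xi_*+O(s_l+s_{j'-1})\qquad\text{in stage } j'.
\end{equation}
Here we used that errors made before stage $j'-1$ have been multiplied by at most $(1-a)^{N_{j'}-N_{j'-1}}\le s_{j'}$.

Now let $n$ belong to stage $j$, and assume that all earlier rounds are regular. Let $v_l(k)$ be the value of $r_l^2q^2$ at the start of round $k$. We have $4a(1+\xi_*)r_l^2=\gamma_l$, so \eqref{block} and \eqref{xi} give \eqref{decay}. They also give, at the first step of round $n$,
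\begin{equation}\label{Gsize}
\|G_iz_l\|^2=\kappa\,v_l(n)\big(1+O(s_l+s_{j-1})\big),\qquad
\kappa:=a^2(1-a)^2(1+\xi_*)^2 .
\end{equation}
By \eqref{quot} and Proposition~\ref{prop:residual}, at this step
\begin{equation}\label{lam}
\mu-\lambda_{n,i}
=\frac{\sum_l(\mu-\mu_{l,i})\|G_iz_l\|^2+\tO(\eps_j^2)}{\sum_l\|G_iz_l\|^2+\tO(\eps_j^2)} .
\end{equation}
Lemma~\ref{lem:stable} and \eqref{old} yield $\lambda_{n,1}=\mu-\sigma(n)+\tO(s_j^2)$.

In particular $|\lambda_{n,1}-\mu|\le6s_j$, so \eqref{xi} and \eqref{Gsize} hold at the second step as well. The first step moves the component in $Y$ by $\tO(\eps_j)$, so its image under $A_2$ still has norm $\tO(\eps_j)$. Thus \eqref{lam} also holds for $i=2$, and it gives $\lambda_{n,2}=\mu+\tO(s_j^2)$. This proves \eqref{regular}.
\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{thm:counter}
Let $\beta>0$ and $\theta,\delta,\eta\in(0,1)$. Let $m=2$, $\beta_k=\beta$ for all $k$, and let $\rho$ alternate between the two indices. For each of Algorithms 1 and 2 there are bounded linear cocoercive operators $A_1,A_2$ on $\ell^2$ and a point $x^0\ne0$ such that, with $B_1=B_2=0$:
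\begin{enumerate}
\item $S_*=\{0\}$ and $x^k\rightharpoonup0$;
\item every search accepts $\alpha=1$, and the step lengths converge to a common positive limit;
\item $\|x^k\|\ge(1-\eta)\|x^0\|$ for all $k$.
\end{enumerate}
In particular, $(x^k)$ has no subsequence that converges in norm.
\end{theorem}

\begin{proof}
Dividing the operators by $\beta$ and relabelling them if necessary, we may work in the setting of this section. Take $\HH=Y\oplus Z$, which is isometric to $\ell^2$, with the data constructed for the chosen algorithm. We have checked that $\|A_ix\|^2\le2\la A_ix,x\ra$, that $\|A_i\|\le1-\delta$, and that $S_*=\{0\}$. Proposition~\ref{prop:weak} gives (i).

By Proposition~\ref{prop:reg1} or \ref{prop:reg2}, all rounds are regular. Hence $\lambda_{n,i}\to\mu$, which gives (ii). Finally $\|x^0\|^2=1+O(1/j_0!)$, and $\|y^{N_j}\|\ge1-O(1/j_0)$ for every $j$ by Proposition~\ref{prop:transport}. Since $\|x^k\|$ is nonincreasing, (iii) holds for $j_0$ large.
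\end{proof}

\begin{remark}
Adding zero operators gives counterexamples for every $m\ge2$, with $\rho$ the usual cyclic order. Theorem~\ref{thm:cyclic} is therefore sharp in two respects: two exceptional components cannot be allowed, and tameness cannot be replaced by cocoercivity.
\end{remark}

\begin{remark}
In both examples, replacing every $\lambda_{n,i}$ by its limit $\mu$ gives norm convergence to $0$ from every starting point. On each $Z_l$ a round is then a fixed strict contraction. On $Y$ it is a fixed linear map $U$ that satisfies \eqref{contr} and $\|(I-U)y\|^2\le C\la Dy,y\ra$. Hence $U^n(I-U)y\to0$ for every $y$. The range of $I-U$ is dense, because $U$ is a contraction with no nonzero fixed point. So $U^ny\to0$.
\end{remark}

\section{Conclusions}

In a Hilbert space, the two algorithms of \cite{DM} converge in norm on every bounded linear problem with one component, and each can fail with two. For the cyclic algorithm the deciding quantity is the number of components that are not tame: one is harmless, and two may not be. A common step length, as in Algorithm 3, removes the obstruction without extra operator evaluations.

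Our positive results for these algorithms assume Lipschitz continuity on bounded sets, whereas the finite-dimensional analysis of \cite{DM} does not. We do not know whether uniform continuity on bounded sets is enough.

\end{document}
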